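# The Sharp Error Floor of Hierarchical Nested Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how close hierarchical nested personalized federated learning (HN-PFL) comes to a stationary point of its non-convex objective. The original guarantee, due to S. Wang et al., grows exponentially with the aggregation periods and has a variance term that no step size reduces. Without changing the algorithm or strengthening the assumptions on the losses, we prove a bound that is polynomial in the periods and has linear speedup. It improves on the known analyses of hierarchical SGD and Per-FedAvg by charging model drift at the level of the *heterogeneity* of the losses, instead of their smoothness. For small step sizes, a lower bound matches every term of the error floor up to an absolute constant. The floor contains an effect that needs both hierarchy and personalization: *heterogeneity inside the swarms becomes heterogeneity between them*. The original theorem omits this effect, and we show that it is false as stated.

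## I. Introduction

Personalized federated learning trains a shared model that each participant later adapts by one gradient step [2], [3]. S. Wang, Hosseinalipour, Gorlatova, Brinton and Chiang [1] carried this idea to multi-tiered networks of unmanned aerial vehicles (UAVs). In their algorithm, HN-PFL, workers take meta-gradient steps of size $\eta$. Each swarm averages its workers every $\tau_L$ steps, and the core network averages the swarms every $\tau$ steps.

Theorem 1 of [1] bounds the time-averaged squared meta-gradient by a transient term plus an error floor. That floor has a factor of order at least $8^{\tau}$ for every $\eta$. It also contains the full mini-batch variance, with no gain from small steps or many workers. We determine the true worst-case floor.

### A. Motivations and Applications

**Resource allocation:** The bound of [1] serves there as an objective for choosing batch sizes and aggregation periods. A bound of the right order gives the right relative value to these resources.

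**Swarm formation:** Without personalization, groups with equal average losses lose little from rare global aggregation [7]. We show that this principle has a quantifiable limit under personalization.

### B. Related Work

**Meta-learning based personalization:** Fallah et al. [3] analyzed the one-tier algorithm Per-FedAvg. Beikmohammadi et al. [4] recently treated its policy-gradient version, with linear speedup and a second-order bound on the inner-batch bias. Our Lemma 1 uses their bias argument. Both works multiply drift by the full smoothness constant of the meta-functions. You et al. [5] bound the per-round progress of a different hierarchical scheme. LocalMOML [6] removes the inner-batch bias by changing the algorithm.

**Local and hierarchical SGD:** For non-personalized hierarchical SGD, J. Wang et al. [7] obtained polynomial bounds that split drift into an upward and a downward part, each multiplied by the smoothness constant. Fang et al. [8] correct this drift with control variates. For one tier, Glasgow et al. [9] and Luo et al. [10] obtained faster non-convex rates from Lipschitz or similar Hessians. Related convex results appear in [11], [12].

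We borrow the tier split from [7], the comparison with a noise-free run from [9], and the cancellation of the common Hessian from [10]. The theorems of [9], [10] cannot be applied to meta-functions, which need not be twice differentiable. We know of no earlier matching upper and lower bounds for HN-PFL.

### C. Outline and Summary of Contributions

- We prove a second-order convergence bound for HN-PFL that uses only second moments of the noise (Theorem 1, Sec. III). A coarser bound covers all step sizes allowed in [1] (Proposition 1).
- We show that Theorem 1 is tight in an explicit small-step regime, simultaneously in both periods, both tiers' heterogeneity, the gradient batch sizes and the network size (Theorem 2, Sec. IV).
- We quantify the transfer of heterogeneity between tiers (Lemma 2) and deduce a counterexample to Theorem 1 of [1] (Corollary 2).

## II. System Model

### A. Swarms and Meta-Functions

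There are $U$ swarms. Worker $j$ of swarm $u$ has a loss $f_j$ and a weight $p_j$, with $\sum_{j\in u}p_j=1$. Set
$$q_j=p_j/U,\qquad 1/m=\max_u\sum_{j\in u}p_j^2,\qquad N=Um.$$
For equal swarms with equal weights, $m$ is the swarm size and $N$ is the number of workers. Losses and weights are fixed during a training sequence, as the telescoping argument of [1] also requires.

For an inner step size $\alpha\ge0$, let $\mathcal M\phi(w)=\phi(w-\alpha\nabla\phi(w))$ and $F_j=\mathcal Mf_j$. We write $\bar f_u,\bar F_u$ for $p$-weighted swarm averages and $\bar f,\bar F$ for $q$-weighted global averages.

### B. HN-PFL Algorithm

All workers start at $w(0)$ and repeat
$$w_j\leftarrow w_j-\eta\widetilde\nabla F_j(w_j),\qquad 
\widetilde\nabla F_j(w)=\big(I-\alpha\widetilde\nabla^2f_j(w)\big)\,\widetilde\nabla f_j\big(w-\alpha\widetilde\nabla f_j(w)\big).\tag{1}$$
The inner gradient, outer gradient and Hessian use fresh independent batches, drawn with replacement. Their prescribed sizes $D_1,D_2,D_3$ may depend on $j$ and $t$.

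Models are averaged within swarms every $\tau_L$ steps and globally every $\tau$ steps, where $\tau_L$ divides $\tau$. We call $\tau$ such steps a *round*. The model $w_j(t)$ is taken after any aggregation at time $t$, and $\bar w(t)=\sum_jq_jw_j(t)$.

### C. Loss Function Characteristics

A family $(\phi_i)$ with weights $p_i$ and mean $\phi$ is *$(Z,K)$-similar* if, for all $w$ and all unit vectors $v$,
$$\sum_ip_i\|\nabla\phi_i(w)-\nabla\phi(w)\|^2\le Z^2,\qquad \sum_ip_i\|(\nabla^2\phi_i(w)-\nabla^2\phi(w))v\|^2\le K^2 .$$

**Assumption 1.**
1. Each $f_j$ is bounded below and satisfies $\|\nabla f_j\|\le B$. Its gradient is $L$-Lipschitz and its Hessian is $\rho$-Lipschitz.
2. One-sample gradients and Hessians have variances at most $\sigma^{\mathsf G}$ and $\sigma^{\mathsf H}$.
3. Each family $(f_j)_{j\in u}$ is $(\zeta_L,\delta_L)$-similar, and $(\bar f_u)_u$ is $(\zeta_G,\delta_G)$-similar.

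Assumption 1 of [1] implies this one through Table I. We take $\alpha L\le1$, on which the smoothness constant $\mu$ used in [1] relies, and write $\zeta=\zeta_L+\zeta_G$.

**Table I. Correspondence with the notation of [1]**

| Here | In [1] |
|---|---|
| $\alpha,\ \eta,\ \tau_L,\ \tau$ | $\eta_1,\ \eta_2,\ \tau_s^{\mathsf L},\ \tau_s^{\mathsf L}\tau_s^{\mathsf G}$ |
| $L,\ \rho,\ \mu=4L+\alpha\rho B$ | $\mu^{\mathsf G},\ \mu^{\mathsf H},\ \mu^{\mathsf F}$ |
| $\zeta_L^2,\ \delta_L^2$ | $\max_u\gamma_u^{\mathsf G},\ \max_u\gamma_u^{\mathsf H}$ |
| $\zeta_G^2,\ \delta_G^2$ | $\gamma^{\mathsf G},\ \gamma^{\mathsf H}$ |
| $\sigma^{\mathsf G},\ \sigma^{\mathsf H}$ | $\max_j\sigma_j^{\mathsf G},\ \max_j\sigma_j^{\mathsf H}$ |

The constants can always be decreased (Appendix A) until
$$\zeta_\ell\le B,\qquad\delta_\ell\le L,\qquad\delta_\ell^2\le8\rho\zeta_\ell,\qquad L^2\le8\rho B\tag{2}$$
holds for both tiers $\ell$. We assume (2) and $L>0$ throughout.

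### D. Metrics of Interest

For $T$ a multiple of $\tau$, let
$$\Xi_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\bar F(\bar w(t))\|^2,\qquad\Delta=\bar F(w(0))-\inf\bar F.$$
The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants only. For a family $a=(a_j)$ we write
$$\mathrm{rms}_u(a)^2=\sum_{j\in u}p_j\|a_j\|^2,\qquad\mathrm{rms}(a)^2=\sum_jq_j\mathbb E\|a_j\|^2.$$
A family indexed by swarms is regarded as constant inside each swarm.

## III. Convergence Analysis of HN-PFL

### A. Overview and Rationale

Drift matters only through the difference between the average of the workers' meta-gradients and the meta-gradient at their average. A linear part shared by all workers cancels in this difference. We therefore isolate such a part and control the rest with the function
$$k(x)=\min\{\mu,\rho x\}.$$

### B. Meta-Gradient Estimates

Define $\sigma_1^2=\max_{j,t}\sigma^{\mathsf G}/D_1$, $\ b=\alpha\sigma_1k(\alpha\sigma_1)$, and
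$$\sigma^2=\max_{j,t}\Big\{4\sigma^{\mathsf G}\Big(\frac1{D_2}+\frac{\alpha^2L^2}{D_1}\Big)+\frac{\alpha^2\sigma^{\mathsf H}}{D_3}\Big(B^2+\frac{\sigma^{\mathsf G}}{D_2}\Big)\Big\}.\tag{3}$$
The value $\sigma^2$ is at most the largest $\sigma_j^{\mathsf F}(t)$ of [1].

**Lemma 1** (Bias and variance). *We have $\widetilde\nabla F_j(w)=\nabla F_j(w)+\beta_j+\xi_j$, where $\beta_j$ is deterministic given $w$, $\|\beta_j\|\le b$, $\mathbb E\xi_j=0$ and $\mathbb E\|\xi_j\|^2\le\sigma^2$.*

*Proof.* See Appendix B. ∎

The average of meta-functions differs from the meta-function of the average. The size of the difference is the *leak*
$$\lambda=\alpha\zeta_L(\delta_L+\alpha\rho\zeta_L).$$

**Lemma 2** (Meta-gradient variability on the two tiers). *At every point:*

1. $\mathrm{rms}_u(\nabla F_j-\nabla\bar F_u)\le4\zeta_L+2\alpha\delta_L\|\nabla\bar f_u\|$;
2. $\|\nabla\bar F_u-\nabla\mathcal M\bar f_u\|\le4\lambda$;
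3. $\mathrm{rms}(\nabla\bar F_u-\nabla\bar F)\le\mathrm{rms}(\nabla\bar F_u-\nabla\mathcal M\bar f)\le4(\zeta_G+\lambda)+2\alpha\delta_G\|\nabla\bar f\|$.

*Proof.* See Appendix B. ∎

The inter-swarm bound in Lemma 2 of [1] lacks the term $\lambda$. Next, let $A(H)=(I-\alpha H)^2H$ and $A_j(w)=A(\nabla^2f_j(w))$. This matrix stands in for the possibly nonexistent Hessian of $F_j$.

**Lemma 3** (Approximate linearization). *The map $\nabla F_j$ is $\mu$-Lipschitz, $\|A_j\|\le\mu$, and*
$$\|\nabla F_j(w+d)-\nabla F_j(w)-A_j(w)d\|\lesssim k(\|d\|)\big(\|d\|+\alpha\|\nabla f_j(w)\|\big).\tag{4}$$
*For vectors with $\sum_{j\in u}p_jd_j=0$ and $\sum_ud_u=0$, respectively,*
$$\Big\|\sum_{j\in u}p_jA_j(w)d_j\Big\|\lesssim\delta_L\,\mathrm{rms}_u(d),\qquad\Big\|\sum_u\sum_{j\in u}q_jA_j(w)d_u\Big\|\lesssim(\delta_G+\alpha\delta_L^2)\,\mathrm{rms}(d).\tag{5}$$

*Proof.* See Appendix B. ∎

### C. Convergence Bounds

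Three lengths describe how far models spread because of intra-swarm heterogeneity, inter-swarm heterogeneity and noise:
$$r_L=\eta(\tau_L-1)\zeta_L,\qquad r_G=\eta(\tau-1)(\zeta_G+\lambda),\qquad r_N=\eta\sigma\sqrt{\tau_L-1+\frac{\tau-1}m}.$$
Let $r=r_L+r_G+r_N$. We begin with a first-order bound that places no restriction on the periods.

**Proposition 1** (Parameter variability for all periods). *Let $\eta\mu\le1$, and set $Z_L=4\zeta_L+2\alpha\delta_LB$ and $Z_G=4(\zeta_G+\lambda)+2\alpha\delta_GB$. Then*
$$\mathrm{rms}(w_j(t)-\bar w(t))^2\le\Upsilon:=(1+\eta\mu)^{2(\tau-1)}\big[\eta(\tau_L-1)Z_L+\eta(\tau-1)(Z_G+b)+r_N\big]^2$$
*and*
$$\Xi_T\le\frac{2\Delta}{\eta T}+\frac{\eta\mu\sigma^2}N+2b^2+2\mu^2\Upsilon.$$

*Proof.* See Appendix C. ∎

The base $8+48\eta^2\mu^2$ of [1] has become $(1+\eta\mu)^2$. For $\eta\mu\tau\le1$, this is the kind of bound obtained by combining the methods of [4] and [7]. Our main result improves it to the floor
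$$\boxed{\ \Phi=\frac{\eta\mu\sigma^2}N+\mathcal E^2,\qquad\mathcal E=b+\delta_Lr_L+\delta_Gr_G+k(r)\,(r+\alpha\zeta).\ }\tag{6}$$
Let $\vartheta=(\alpha+\eta\tau)\mu$, and define the error of the mean update direction by
$$e(t)=\sum_jq_j\big(\nabla F_j(w_j(t))+\beta_j(t)\big)-\nabla\bar F(\bar w(t)).$$

**Proposition 2** (Error within one round). *There is an absolute $c_0>0$ such that the following holds when $\vartheta\le c_0$. If a round starts at $w$ and $G=\|\nabla\bar F(w)\|$, then for $0\le t<\tau$,*
$$\|e(t)\|_{L^2}\lesssim\sqrt\Phi+\vartheta G,\qquad G\le2\|\nabla\bar F(\bar w(t))\|_{L^2}+O(\sqrt{\vartheta\Phi}).\tag{7}$$

*Proof.* See Appendix D. ∎

**Theorem 1** (Global meta-gradient). *There are absolute constants $c_0,C>0$ such that, under Assumption 1 and $(\alpha+\eta\tau)\mu\le c_0$,*
$$\Xi_T\le\frac{4\Delta}{\eta T}+C\,\Phi .$$

**Corollary 1** (Tuned step size). *Let $\alpha\mu\le c_0/2$. Set $a_1=(\delta_Lr_L+\delta_Gr_G+\alpha\rho\zeta r)/\eta$ and $a_2=r/\eta$, neither of which depends on $\eta$. For a suitable $\eta$,*
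$$\Xi_T\lesssim\frac{\mu\Delta\tau}T+\sqrt{\frac{\mu\Delta\sigma^2}{NT}}+\Big(\frac{a_1\Delta}T\Big)^{2/3}+\Big(\frac{\sqrt\rho\,a_2\Delta}T\Big)^{4/5}+b^2 .$$

*Proof of both statements.* See Appendix E. ∎

**Main takeaways.** First-order analyses pay at least $\mu^2r^2$ for drift. Theorem 1 never pays more, up to a constant, and replaces $\mu$ by at most $\delta_L+\delta_G+\alpha\rho\zeta+\rho r$. This can be smaller by an arbitrarily large factor. The term $\alpha\delta_\ell B$ in the heterogeneity estimates of [1], [3] also disappears. The only term that survives as $\eta\to0$ is $b^2$, which decays like $D_1^{-2}$.

For identical losses $a_1=0$, so the drift exponent improves from $2/3$ to $4/5$, although $\bar F$ need not have a Lipschitz Hessian. For different losses, personalization couples the tiers in two ways. The leak $\lambda$ enters $r_G$, and the gradient heterogeneity of either tier acts as a curvature $\alpha\rho\zeta$ on every kind of drift.

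## IV. Tightness of the Convergence Bound

### A. Matching Lower Bound

Take $U$ swarms of $m$ equally weighted workers, with $U$ and $m$ even and constant batch sizes. Suppose that $\sigma^{\mathsf G}\le B^2$ and that the Hessian term in (3) is at most the other term. Finally, suppose that
$$\vartheta\le c,\qquad\alpha\rho B\le cL,\qquad\alpha\rho\zeta_L\le c\,\delta_L,\qquad\alpha\rho\zeta_G\le c\,\delta_G.\tag{8}$$
Condition (8) holds for all small enough step sizes, provided $\delta_\ell>0$ whenever $\zeta_\ell>0$.

**Theorem 2** (Worst-case floor). *There are absolute constants $c,c'>0$ such that, for all parameters as above that satisfy (2):*

1. *Some two-dimensional instance of Assumption 1 has $\liminf_{T\to\infty}\Xi_T\ge c'\Phi$.*
2. *For every $\Delta_0>0$ and all large $T$, some instance with identical noise-free workers has $\Delta\le\Delta_0$ and $\Xi_T\ge\Delta_0/(2\eta T)$.*

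*These instances also satisfy Assumption 1 of [1] with the constants of Table I.*

*Proof.* See Appendix F. ∎

In this regime the worst-case floor of HN-PFL is therefore $\Theta(\Phi)$. The hard instance may depend on the step sizes and periods.

### B. Swarms with Identical Average Losses

**Corollary 2** (The leak is unavoidable). *In the setting of Theorem 2, let $\zeta_G=\delta_G=\sigma^{\mathsf G}=\sigma^{\mathsf H}=0$ and $\tau_L=1$. The worst-case floor is*
$$\Theta\Big(\big[\alpha^2\rho\,\delta_L\zeta_L^2\,\eta(\tau-1)\big]^2\Big).\tag{9}$$
*In particular, Theorem 1 of [1] is false as stated.*

*Proof.* Here $r=r_G\asymp\eta(\tau-1)\alpha\delta_L\zeta_L\le\alpha\zeta_L$. Hence $\mathcal E\asymp\alpha\rho\zeta_Lr$, which gives (9).

In the notation of [1], $\sigma_j^{\mathsf F}=\gamma^{\mathsf F}=0$. For $\eta\mu\le1/12$, the bound claimed there tends to $O(\eta\mu\max_u\gamma_u^{\mathsf F})$ as $T\to\infty$, whatever $\tau$ is. Take $L=\rho=B=\zeta_L=\delta_L=1$ and a small $\alpha>0$. Let $\eta\to0$ with $\eta\tau$ small and fixed. The claimed floor tends to zero, while (9) does not. ∎

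**Main takeaways.** For $\alpha=0$, the setting of Corollary 2 is exact gradient descent, and global aggregation is unnecessary. For small $\alpha>0$ the swarms can separate, even though their average losses coincide and they aggregate locally at every step.

## V. Conclusion and Future Work

We determined the worst-case error floor of HN-PFL for small step sizes and showed how personalization couples its two tiers. Tightness remains open outside (8) and when Hessian noise dominates (3). For $\vartheta>c_0$ we have only Proposition 1, which we do not claim to be sharp. Our constants are maxima over workers and swarms, and worker-specific versions would be useful for resource allocation.

## References

[1] S. Wang, S. Hosseinalipour, M. Gorlatova, C. G. Brinton, M. Chiang, "UAV-assisted online machine learning over multi-tiered networks: A hierarchical nested personalized federated learning approach," arXiv:2106.15734.

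[2] C. Finn, P. Abbeel, S. Levine, "Model-agnostic meta-learning for fast adaptation of deep networks," ICML, 2017.

[3] A. Fallah, A. Mokhtari, A. Ozdaglar, "Personalized federated learning: A meta-learning approach," arXiv:2002.07948.

[4] A. Beikmohammadi, S. Khirirat, S. Magnússon, "Personalized federated reinforcement learning via model-agnostic meta-learning: Convergence of exact and Hessian-free meta-policy gradients," arXiv:2609.22833.

[5] C. You, K. Guo, H. H. Yang, T. Q. S. Quek, "Hierarchical personalized federated learning over massive mobile edge computing networks," arXiv:2303.10580.

[6] B. Wang, Z. Yuan, Y. Ying, T. Yang, "Memory-based optimization methods for model-agnostic meta-learning and personalized federated learning," JMLR 24, 2023.

[7] J. Wang, S. Wang, R.-R. Chen, M. Ji, "Demystifying why local aggregation helps: Convergence analysis of hierarchical SGD," AAAI, 2022.

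[8] W. Fang, D.-J. Han, E. Chen, S. Wang, C. G. Brinton, "Hierarchical federated learning with multi-timescale gradient correction," NeurIPS, 2024.

[9] M. Glasgow, H. Yuan, T. Ma, "Sharp bounds for federated averaging (local SGD) and continuous perspective," AISTATS, 2022.

[10] R. Luo, S. U. Stich, S. Horváth, M. Takáč, "Revisiting LocalSGD and SCAFFOLD: Improved rates and missing analysis," AISTATS, 2025.

[11] P. Mangold, A. Durmus, A. Dieuleveut, S. Samsonov, E. Moulines, "Refined analysis of federated averaging and federated Richardson-Romberg," arXiv:2412.01389.

[12] K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, L. Wang, "What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity," arXiv:2607.14731.

## Appendix A. Preliminaries

**Normalization (2).** The first two inequalities hold because a variance is at most a second moment. For a $(Z,K)$-similar family, put $E_i=\nabla^2\phi_i(w)-\nabla^2\phi(w)$. Taylor's formula at $w+xv$ gives
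$$\Big(\sum_ip_i\|E_iv\|^2\Big)^{1/2}\le\frac{2Z}x+\rho x\qquad\text{for all }x>0.$$
Optimizing $x$ gives $\sqrt{8\rho Z}$. The same argument applied to $f_j$ gives the last inequality.

**Two Cauchy–Schwarz bounds.** For symmetric $E_i$ with $\sum_ip_i\|E_iv\|^2\le K^2\|v\|^2$ for all $v$, and for nonnegative random variables $X,Y$,
$$\Big\|\sum_ip_iE_id_i\Big\|\le K\Big(\sum_ip_i\|d_i\|^2\Big)^{1/2},\qquad\mathbb E[k(X)Y]\le k(\|X\|_{L^2})\|Y\|_{L^2}.\tag{10}$$
For the first, pair with a unit vector. For the second, treat the two branches of $k$ separately. We also apply the second to weighted averages.

**Gronwall's inequality.** Let $W_t$ be swarm-wise averaging if $\tau_L$ divides $t+1$, and the identity otherwise. Suppose $d(0)=0$ and
$$d(t+1)=W_t\big(d(t)-\eta D(t)-\eta\pi(t)\big),\qquad\|D_j(t)\|\le\mu\|d_j(t)\|.$$
Let $t_0$ be the last multiple of $\tau_L$ not exceeding $t$. The *response* to $\pi$ is the solution with $D=0$:
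$$S_j(t)=-\eta\sum_{i<t_0}\sum_{j'\in u}p_{j'}\pi_{j'}(i)-\eta\sum_{t_0\le i<t}\pi_j(i).$$
The map $W_t$ is nonexpansive in $\mathrm{rms}_u$, in $\mathrm{rms}$ and in $\max_j\|\cdot\|_{L^2}$. In each of these norms, unrolling gives $\|d(t)\|\le\|S(t)\|+\eta\mu\sum_{i<t}\|d(i)\|$. Hence
$$\|d(t)\|\le(1+\eta\mu)^t\max_{i\le t}\|S(i)\|.\tag{11}$$
The noises $\xi_j(t)$ are orthogonal in $L^2$, so their response satisfies $\|S_j(t)\|_{L^2}\le r_N$ for $t<\tau$.

## Appendix B. Proofs of Lemmas 1–3

*Lemma 1.* Let $P=I-\alpha\nabla^2f_j(w)$, so $\|P\|\le2$. Let $y$ be the exact inner point, $\tilde y$ the sampled one, and $\tilde v$ the sampled outer gradient. Then $\mathbb E\tilde y=y$ and $\mathbb E\|\tilde y-y\|^2\le\alpha^2\sigma^{\mathsf G}/D_1$.

The bias is $P(\mathbb E\nabla f_j(\tilde y)-\nabla f_j(y))$. Its norm is at most $2L\alpha\sigma_1$ by Lipschitz continuity, and at most $\rho\alpha^2\sigma_1^2$ by Taylor's formula. Independence of the Hessian batch gives
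$$\mathbb E\|\widetilde\nabla F_j-\nabla F_j\|^2\le4\,\mathbb E\|\tilde v-\nabla f_j(y)\|^2+\frac{\alpha^2\sigma^{\mathsf H}}{D_3}\mathbb E\|\tilde v\|^2\le\sigma^2.\qquad∎$$

*Lemma 2.* Consider a $(Z,K)$-similar family. Let $y_i,y$ be the inner points of $\phi_i,\phi$ at $w$. Put $v_i=\nabla\phi_i(y_i)$, $v=\nabla\phi(y)$ and $P=I-\alpha\nabla^2\phi(w)$. In root mean square, $y_i-y$ is at most $\alpha Z$ and $v_i-v$ is at most $2Z$. Also $\|v\|\le2\|\nabla\phi(w)\|$. Therefore
$$\nabla\mathcal M\phi_i-\nabla\mathcal M\phi=(P-\alpha E_i)(v_i-v)-\alpha E_iv$$
has root mean square at most $4Z+2\alpha K\|\nabla\phi\|$.

Its mean is $P\sum_ip_i(v_i-v)-\alpha\sum_ip_iE_i(v_i-v)$. Expand $\nabla\phi_i$ at $y$, and use $\sum_ip_i(y_i-y)=0$ with (10). This gives
$$\Big\|\sum_ip_i(v_i-v)\Big\|\le\alpha KZ+\tfrac12\rho\alpha^2Z^2.$$
So the mean has norm at most $4\alpha Z(K+\alpha\rho Z)$.

The mean minimizes root-mean-square distance, so these two bounds, applied within a swarm, give parts 1 and 2. The first bound applied to $(\bar f_u)$, together with part 2, gives part 3. ∎

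*Lemma 3.* Let $H=\nabla^2f_j(w)$, $P=I-\alpha H$ and $g=\|\nabla f_j(w)\|$. Let $y,y'$ be the inner points at $w$ and $w+d$. Then
$$\nabla F_j(w+d)-\nabla F_j(w)=P\big(\nabla f_j(y')-\nabla f_j(y)\big)-\alpha\big(\nabla^2f_j(w+d)-H\big)\nabla f_j(y').$$
Since $\|y'-y\|\le2\|d\|$, this has norm at most $\mu\|d\|$, as in [3]. Also $\|A_j\|\le4L$, so the left side of (4) is at most $2\mu\|d\|$.

Next, $\|y'-y-Pd\|\le\alpha\rho\|d\|^2/2$. On the segment $[y,y']$ the Hessian is within $\rho(\alpha g+2\|d\|)$ of $H$. Moreover $\|\nabla f_j(y')\|\le2g+2L\|d\|$. The displayed difference thus equals $PHPd+O(\rho\|d\|(\|d\|+\alpha g))$. This proves (4).

For symmetric $H,H'$ of norm at most $L$,
$$H'^n-H^n=\sum_{i<n}H'^i(H'-H)H^{n-1-i}.$$
Hence, if the matrices $H_i-H$ satisfy the hypothesis of (10) with constant $K$, the matrices $A(H_i)-A(H)$ satisfy it with $8K$. Subtracting $A(\nabla^2\bar f_u)$ from each $A_j$ proves the first bound in (5).

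For the second, expand $\sum_{j\in u}p_jA_j-A(\nabla^2\bar f_u)$ in $E_j=\nabla^2f_j-\nabla^2\bar f_u$. The linear terms cancel. The others are $O(\alpha\delta_L^2)$, because (10) gives $\|\sum_jp_jE_jM_jE_j\|\le\delta_L^2\max_j\|M_j\|$. Now apply (10) to $A(\nabla^2\bar f_u)-A(\nabla^2\bar f)$. ∎

## Appendix C. Proof of Proposition 1

Condition on the start of a round. Let $z(t)$ be gradient descent on $\bar F$ from that point, and apply (11) to $d_j=w_j-z$. The forcing is
$$\pi_j=(\nabla F_j-\nabla\bar F_u)(z)+(\nabla\bar F_u-\nabla\bar F)(z)+\beta_j+\xi_j .$$
Local aggregation erases the first summand. By Lemmas 1 and 2, the four responses have rms at most $\eta(\tau_L-1)Z_L$, $\eta(\tau-1)Z_G$, $\eta(\tau-1)b$ and $r_N$. Since $\mathrm{rms}(w_j-\bar w)\le\mathrm{rms}(d)$, the first claim follows.

The average obeys
$$\bar w(t+1)=\bar w(t)-\eta\Big(\nabla\bar F(\bar w(t))+e(t)+\sum_jq_j\xi_j(t)\Big).\tag{12}$$
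The last sum has conditional mean zero and variance at most $\sigma^2/N$. By smoothness and $\eta\mu\le1$, the expected change of $\bar F$ in one step is at most
$$-\tfrac\eta2\mathbb E\|\nabla\bar F(\bar w(t))\|^2+\tfrac\eta2\mathbb E\|e(t)\|^2+\tfrac{\eta^2\mu\sigma^2}{2N}.$$
Summing over $t$ gives
$$\Xi_T\le\frac{2\Delta}{\eta T}+\frac{\eta\mu\sigma^2}N+\frac1T\sum_{t<T}\mathbb E\|e(t)\|^2.\tag{13}$$
Finally, $\mathbb E\|e(t)\|^2\le2b^2+2\mu^2\Upsilon$. ∎

## Appendix D. Proof of Proposition 2

All times lie in $[0,\tau-1]$, and the factor in (11) is $O(1)$. Put
$$\mathcal E'=\mathcal E+\vartheta G,\qquad x=\eta\tau(G+\mathcal E),\qquad\hat r=r+x,\qquad J=k(\hat r)\big(\hat r+\alpha(\zeta+G)\big).$$
We first show that
$$\alpha\delta_L^2\hat r\lesssim J\lesssim\mathcal E'.\tag{14}$$
By (2), $\alpha\delta_L^2\le\min\{\mu,8\alpha\rho\zeta\}$, which gives the first inequality. If $x\le r$, then $J\le4\mathcal E+\alpha\mu G$. If $x>r$, then $\alpha\rho\zeta\le2\mu$ gives $J\le6\mu x+\alpha\mu G$. Both are $O(\mathcal E')$.

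Let $y_j(t)$ be HN-PFL run from $w$ with exact meta-gradients. Denote its swarm and global averages by $y_u$ and $\bar y$.

**Step 1: Gradient sizes.** We have $\|\nabla\mathcal M\bar f(w)\|\ge(1-\alpha L)^2\|\nabla\bar f(w)\|$. For small $c_0$, Lemma 2(3) then yields $\|\nabla\bar f(w)\|\lesssim G+\zeta_G+\lambda$. So $g_u=\|\nabla\bar f_u(w)\|$ satisfies
$$\mathrm{rms}(g)\lesssim G+\zeta_G+\lambda\lesssim G+\zeta.\tag{15}$$
Since $\|\nabla F_j\|\le4\|\nabla f_j\|$, inequality (11) gives $\mathrm{rms}_u(y_j-w)\lesssim\eta\tau(g_u+\zeta_L)$. Therefore
$$\mathrm{rms}_u(\nabla f_j(y_j))+\mathrm{rms}_u(\nabla f_j(y_u))\lesssim g_u+\zeta_L,\qquad\mathrm{rms}(\nabla f_j(\bar y))\lesssim G+\zeta.\tag{16}$$

**Step 2: The lower tier without noise.** Let $R_u=\mathrm{rms}_u(y_j-y_u)$. It vanishes at local aggregations. Between them, Lemma 2(1) and (16) give
$$R_u(t+1)\le(1+\eta\mu)R_u(t)+O\big(\eta(\zeta_L+\alpha\delta_Lg_u)\big).$$
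Thus $R_u\lesssim r_L+R_u'$ with $R_u'=\alpha\delta_L\eta(\tau-1)g_u$. By (15), $\mathrm{rms}(R')\lesssim\alpha\delta_L\hat r$.

Let $e_u=\sum_{j\in u}p_j\nabla F_j(y_j)-\nabla\bar F_u(y_u)$. Lemma 3 at $y_u$, with (10) and (16), gives
$$\|e_u\|\lesssim\delta_LR_u+k(R_u)\big(R_u+\alpha(\zeta_L+g_u)\big).\tag{17}$$
Averaging over $u$ and using (10), (14) and (15),
$$\frac1U\sum_u\|e_u\|\lesssim\delta_Lr_L+\alpha\delta_L^2\hat r+J\lesssim\mathcal E'.\tag{18}$$
We also have $\|e_u\|\lesssim\mathcal E+g_u$ for each $u$. This follows from (17) if $R_u'\le r_L$, and from $\|e_u\|\le\mu R_u$ otherwise.

**Step 3: The upper tier without noise.** We have $y_u(t+1)=y_u(t)-\eta(\nabla\bar F_u(y_u)+e_u)$. Lemma 2(2) gives $\|\nabla\bar F_u(w)\|\le4g_u+4\lambda$. By Gronwall's inequality, $\|y_u-w\|\lesssim\eta(\tau-1)(g_u+\lambda+\mathcal E)$. Hence $\mathrm{rms}(y_u-\bar y)\lesssim r_G+x$. Lemma 3 at $\bar y$ now gives
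$$\Big\|\frac1U\sum_u\nabla\bar F_u(y_u)-\nabla\bar F(\bar y)\Big\|\lesssim(\delta_G+\alpha\delta_L^2)(r_G+x)+J\lesssim\mathcal E'.$$
Together with (18),
$$\Big\|\sum_jq_j\nabla F_j(y_j)-\nabla\bar F(\bar y)\Big\|\lesssim\mathcal E'.\tag{19}$$

**Step 4: The mean effect of noise.** Let $d_j=w_j-y_j$ and $D_j=\nabla F_j(w_j)-\nabla F_j(y_j)$, with swarm averages $d_u$ and $D_u$. By (11),
$$\max_j\|d_j\|_{L^2}\lesssim r_N+\eta\tau b\le\hat r.$$
Apply (4) at the deterministic point $y_j$ and take expectations. With (10) and (16), this gives
$$\mathrm{rms}(\mathbb ED_j(t))\le\mu\,\mathrm{rms}(\mathbb Ed_j(t))+O(J).$$
On the other hand, $\mathrm{rms}(\mathbb Ed_j(t))\le\eta\sum_{i<t}(\mathrm{rms}(\mathbb ED_j(i))+b)$. Since $\eta\tau\mu\le c_0$, we obtain
$$\max_t\mathrm{rms}(\mathbb ED_j(t))\lesssim\mathcal E'.\tag{20}$$

**Step 5: The fluctuation.** Local aggregation makes the workers of a swarm dependent, so we condition on it. Let $a=\max_t\mathrm{rms}(D_u(t))$, which is finite. Fix a multiple $t_0$ of $\tau_L$, let $t_0\le t<t_0+\tau_L$, and write $\mathbb E_0$ for expectation given the history up to $t_0$.

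Under $\mathbb E_0$ the workers are independent. Comparison with a noise-free run from $w_j(t_0)$ shows that $w_j(t)$ has conditional standard deviation $O(\eta\sigma\sqrt{\tau_L-1}+\eta\tau b)$, which is $O(\hat r)$. Hence
$$\|D_u-\mathbb E_0D_u\|_{L^2}\lesssim\mu\eta\sigma\sqrt{\tau/m}+b.$$

Now apply (4) at $\mathbb E_0w_j$, where $\|\nabla f_j(\mathbb E_0w_j)\|\le\|\nabla f_j(y_j)\|+L\|\mathbb E_0d_j\|$. This gives
$$\mathrm{rms}(\mathbb E_0D_j(t))\lesssim\mu\,\mathrm{rms}(\mathbb E_0d_j(t))+J.$$
Since $\mathbb E_0d_j(t)=d_u(t_0)-\eta\sum_{t_0\le i<t}\mathbb E_0(D_j(i)+\beta_j(i))$, the argument of Step 4 yields
$$\mathrm{rms}(\mathbb E_0D_j(t))\lesssim\mu\,\mathrm{rms}(d_u(t_0))+\mathcal E'.$$
Summing the updates of the swarm average gives
$$\mathrm{rms}(d_u(t_0))\le\eta\tau(a+b)+\eta\sigma\sqrt{\tau/m}.$$
Combining these bounds, $a\lesssim\vartheta a+\mathcal E'+\mu\eta\sigma\sqrt{\tau/m}$. For small $c_0$ the term $\vartheta a$ is absorbed on the left.

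Different swarms are independent during the round, so $\sum_jq_jD_j$ has variance at most $a^2/U$. Also $\mu\eta\sigma\sqrt{\tau/N}\le\sqrt{\vartheta\Phi}$. With (20),
$$\Big\|\sum_jq_jD_j\Big\|_{L^2}\lesssim\sqrt\Phi+\vartheta G.\tag{21}$$

**Step 6: Conclusion.** Summing the updates of $\bar w-\bar y$ and using (21) gives $\mu\|\bar w-\bar y\|_{L^2}\lesssim\sqrt\Phi+\vartheta G$. Together with (19), (21) and $\|\beta_j\|\le b$, this proves the first bound in (7).

Gronwall's inequality applied to (12) then gives
$$\mu\|\bar w(t)-w\|_{L^2}\lesssim\vartheta G+\sqrt{\vartheta\Phi}.$$
Since $G\le\|\nabla\bar F(\bar w(t))\|_{L^2}+\mu\|\bar w(t)-w\|_{L^2}$, the second bound follows for small $c_0$. ∎

## Appendix E. Proofs of Theorem 1 and Corollary 1

Apply (7) conditionally on the start of each round. It gives
$$\mathbb E\|e(t)\|^2\lesssim\Phi+\vartheta^2\,\mathbb E\|\nabla\bar F(\bar w(t))\|^2.$$
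For small $c_0$, the last term of (13) is therefore at most $O(\Phi)+\Xi_T/2$. This proves Theorem 1.

For Corollary 1, use $\mathcal E\le b+a_1\eta+\rho a_2^2\eta^2$ and choose
$$\eta=\min\Big\{\frac{c_0}{2\mu\tau},\ \Big(\frac{N\Delta}{\mu\sigma^2T}\Big)^{1/2},\ \Big(\frac\Delta{a_1^2T}\Big)^{1/3},\ \Big(\frac\Delta{\rho^2a_2^4T}\Big)^{1/5}\Big\}.\qquad∎$$

## Appendix F. Proof of Theorem 2

We first fix a small absolute $\varepsilon>0$, and then take $c$ small in terms of $\varepsilon$. Constants in $O(\cdot)$ depend on neither, while $\gtrsim_\varepsilon$ allows dependence on $\varepsilon$. By (8), $\mu\le5L$ and $\lambda\le2\alpha\delta_L\zeta_L$. Terms of $\Phi$ that vanish need no construction and are skipped.

### Step 1: The instances

Write $w=(x,z)$ and start at $0$. Let $\chi_j^L=\pm1$ split every swarm in half. Let $\chi_j^G=\pm1$ be constant on each swarm and split the set of swarms in half.

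Fix a smooth odd function $\omega$, supported in $[-1,1]$, with $|\omega'|\le1$ and $\omega(x)=x$ on $[-\frac14,\frac14]$. Put $\omega_h(x)=h\,\omega(x/h)$.

Let $\Lambda=L/20$. Let $Q$ be even and $C^2$, with $Q''=\Lambda$ on $[0,B/L]$, decreasing linearly to $0$ at $2B/L$, and zero afterwards. Our losses are
$$f_j(w)=Q(x)+Q(z)+\langle v,w\rangle+\text{source}_j(w)+\text{probe}_j(w).$$
The *source* spreads the workers over a radius $R$ at a nominal speed $\nu_j$. The *probe* turns this spread into a gradient error.

| Source | Term | $R$ | $\nu_j$ |
|---|---|---|---|
| $S_L$ | $\varepsilon^2\chi_j^L\zeta_Lx$ | $r_L$ | $\varepsilon^2\chi_j^L\zeta_L$ |
| $S_G$ | $\varepsilon^2\chi_j^G\zeta_Gx$ | $\eta(\tau-1)\zeta_G$ | $\varepsilon^2\chi_j^G\zeta_G$ |
| $S_\lambda$ | $\varepsilon\chi_j^L\big[\zeta_Lz-\chi_j^G\delta_L\,\omega_{\delta_L/\rho}(x)\,\omega_{\delta_L/\rho}(z)\big]$ | $\eta(\tau-1)\alpha\delta_L\zeta_L$ | $2\varepsilon^2\chi_j^G\alpha\delta_L\zeta_L$ |
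| $S_N$ | $0$ | $r_N$ | $0$ |

Under $S_N$, the sample losses are $f_j\pm\varepsilon^2\sqrt{\sigma^{\mathsf G}}\,x$ with equal probabilities. The other sources are noise-free. The largest of the four radii is at least $r/5$.

We use $S_\lambda$ only when $\delta_Lr_L\le LR$. In that case
$$\max\{R,r_L\}\le\alpha\zeta_L\le c\,\delta_L/\rho.\tag{22}$$

Let $*$ denote the tier with the larger $\zeta_\ell$. There are three probes.

- **P1** is $-\frac12\varepsilon\chi_j^\ell\delta_\ell\,\omega_{\delta_\ell/\rho}(x)^2$. It is used when $R\le\delta_\ell/\rho$, with $S_L$ for $\ell=L$ and with $S_G$ or $S_\lambda$ for $\ell=G$. For this probe set $\kappa=0$.
- **P2** is $\varepsilon\chi_j^*[\zeta_*z+\rho\kappa\,\omega_\kappa(x)\omega_\kappa(z)]$, where $\kappa=\varepsilon^3\min\{R,\alpha\zeta_*\}$. It is used with the source of largest radius. If that source is $S_\lambda$, then $*=L$, and the term linear in $z$ is included only once.
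- **P3** is $-\varepsilon k(\kappa)\kappa\,\omega_\kappa(x)$, where $\kappa=\varepsilon^3R$. It is used with $S_L$ or $S_G$ when $R\ge\varepsilon^{-2}\alpha\zeta_*$. It is also used with $S_N$, in which case $R$ means $\max\{r_N,\alpha\sigma_1\}$.

The vector $v$ is chosen so that $\nabla\bar F(0)=0$. Write $\Psi(v)$ for $\nabla\bar F(0)$ as a function of $v$. The map $\Psi(v)-v$ is $3\alpha L$-Lipschitz. So $\Psi$ has a unique zero, and it satisfies $\|v\|\le2\|\Psi(0)\|=O(\varepsilon B)$.

By (2) and (8), every source and probe has first, second and third derivatives of size $O(\varepsilon B)$, $O(\varepsilon L)$ and $O(\varepsilon\rho)$. Terms containing $\chi^L$ average to zero in each swarm, and have gradient $O(\varepsilon\zeta_L)$ and Hessian $O(\varepsilon\delta_L)$. Terms containing only $\chi^G$ have gradient $O(\varepsilon\zeta_G)$ and Hessian $O(\varepsilon\delta_G)$. For P2 this uses $\rho\kappa\le\alpha\rho\zeta_*\le\delta_*$.

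These are operator-norm bounds. The slope of $Q$ at infinity exceeds $B/20$, so $f_j$ is bounded below. Both our Assumption 1 and that of [1] therefore hold.

### Step 2: It suffices to analyze one round

By Lemma 3, $\nabla F_j-\nabla f_j$ has local Lipschitz constant $O(\alpha L^2+\alpha\rho B)=O(cL)$. Its norm is $O(cB)$. Hence $\nabla\bar F(w)-(Q'(x),Q'(z))$ vanishes at $0$, is $O(\varepsilon L)$-Lipschitz, and has norm $O(\varepsilon B)$. It follows that
$$\|\nabla\bar F(w)\|\gtrsim\min\{L\|w\|,B\}.\tag{23}$$

Let $-\eta\tau V(w)$ be the expected change in the first coordinate over a round started at $w$. For fixed samples, $\widetilde\nabla F_j$ is bounded by $4B$ and is $6L$-Lipschitz. Coupling two runs shows that $|V|\le4B$ and that $V$ is $O(L)$-Lipschitz. For $M\ge B/L$, inequality (23) then gives
$$|\cos(x/M)V(w)-V(0)|\lesssim\|\nabla\bar F(w)\|.$$
Over one round, the bounded function $M\sin(x/M)$ has expected increment
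$$-\eta\tau\cos(x/M)V(w)+O\big((\eta\tau B)^2/M\big).$$
Sum over $n$ rounds and divide by $n$. Letting $n\to\infty$ and then $M\to\infty$,
$$\liminf_{n\to\infty}\frac1n\sum_{i<n}\mathbb E\|\nabla\bar F(\bar w(i\tau))\|\gtrsim|V(0)|.$$
By the second bound in (7),
$$|V(0)|\lesssim\liminf_{T\to\infty}\sqrt{\Xi_T}+\sqrt{c\,\Phi}.\tag{24}$$

### Step 3: The first round

Consider the region around $0$ where $Q$ is quadratic and each $\omega_{\delta_\ell/\rho}$ in use is linear. There, up to a constant,
$$f_j(w)=\tfrac12w^\top H_jw+\langle a_j,w\rangle+h_j(w),$$
where $h_j$ is the part of the probe that contains $\omega_\kappa$. We analyze this model and check below that its run stays in the region.

Put $P_j=I-\alpha H_j$, $A_j=P_j^2H_j$ and $K=\varepsilon k(\kappa)$. Then $\nabla h_j=O(K\kappa)$ and $\nabla^2h_j=O(K)$. Let $w'=(x',z')$ be the sampled inner point. Let $\xi_1,\xi_2$ be the scalar inner and outer batch noises, and put $\xi=\xi_2-\alpha\Lambda\xi_1$. Formula (1) becomes
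$$\widetilde\nabla F_j(w)=\big(P_j-\alpha\nabla^2h_j(w)\big)\Big[P_j(H_jw+a_j)+\nabla h_j(w')-\alpha H_j\nabla h_j(w)+(\xi,0)\Big].$$
Its first coordinate is
$$(P_j^2a_j+A_jw)_1+\varphi_j+(1+O(c))\,\xi,\tag{25}$$
where the factor on $\xi$ does not depend on the current samples, and
$$\varphi_j=\partial_xh_j(w')-\alpha(\nabla^2h_j(w)a_j)_1+O\big(cK(\kappa+\alpha\|a_j\|)\big)=O(L\kappa).\tag{26}$$
Here we used that $\nabla^2h_j(w)P_jH_jw=O(KL\kappa)$, by the support of $\omega_\kappa$.

*The constant term.* Under P2 and P3, the vectors $P_j^2(a_j-v)$ average to zero, so $\|v\|=O(L\kappa)$. Under P1, multiplying out gives $\|v\|=O(\alpha\delta_\ell|\nu_j|)$. In every case
$$(P_j^2a_j)_1=\gamma\nu_j+O(L\kappa),\qquad\text{with }\gamma=1+O(c)\text{ independent of }j.$$
For $S_\lambda$ the leading term comes from $(P_j^2)_{12}=-\alpha(H_j)_{12}(2-\alpha\operatorname{tr}H_j)$. Under P1 there is no remainder, since the left side depends only on $\chi_j^\ell$ and has mean zero.

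*The cross term.* The entry $(A_j)_{12}$ vanishes except under $S_\lambda$, where it is $O(\delta_L)$. That instance is invariant under $(\chi^L,z)\mapsto(-\chi^L,-z)$, with $v_2=0$ by uniqueness. So each local aggregation resets $z$ to $0$. Its meta-gradients are $O(\zeta_L)$ at the origin, and by (11) throughout the round. Thus $z_j=O(r_L)$ and $(A_j)_{12}z_j=O(\delta_Lr_L)=O(LR)$.

Let $x_j^\circ$ be the response to $\nu_j+\xi$, as defined in Appendix A. Its $L^2$ norm is $O(\varepsilon^2R)$. By (25) and (11),
$$\|x_j(t)-x_j^\circ(t)\|_{L^2}=O(cR).\tag{27}$$

*The run stays in the region.* All iterates and inner points have norm $O(cB/L)$. Under $S_\lambda$ they have norm $O(\alpha\zeta_L)=O(c\delta_L/\rho)$, by (22). Under P1, $|x_j|=O(\varepsilon^2R)$, and the inner step changes $x$ by $O(cR+\alpha|a_{j,1}|)$. The quantity $\alpha|a_{j,1}|$ is $O(\alpha\zeta_\ell)$ for $S_L$ and $S_G$, and $O(\alpha^3\delta_G\delta_L\zeta_L)$ for $S_\lambda$. Both are $O(c\delta_\ell/\rho)$. So the model and the instance have the same $v$ and the same first round.

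*A formula for $V(0)$.* Let $\Lambda'=\sum_jq_j(A_j)_{11}\in[0,L]$, and let $\varphi_j^0$ be the noise-free value of $\varphi_j$ at $0$. Since $\nabla\bar F(0)=0$, averaging (25) gives $\mathbb E\bar x(t+1)=(1-\eta\Lambda')\mathbb E\bar x(t)-\eta n_t$, where
$$n_t=\sum_jq_j\mathbb E\Big[\big((A_j)_{11}-\Lambda'\big)x_j+(A_j)_{12}z_j+\varphi_j-\varphi_j^0\Big].$$
Therefore
$$V(0)=\frac1\tau\sum_{t<\tau}(1-\eta\Lambda')^{\tau-1-t}\,n_t,\tag{28}$$
and all the weights lie in $[\frac12,1]$.

### Step 4: The three probes

Take $t$ uniform on $\{0,\dots,\tau-1\}$. There is an absolute $p>0$ such that $|x_j^\circ(t)|\ge p\varepsilon^2R$ with probability at least $p$. Under P3 we need, and have, this statement for $x_j^\circ(t)-\alpha\xi_1$ instead.

For the deterministic sources the statement is immediate. Under $S_N$, both variables are weighted sums of independent random signs. We have
$$\operatorname{Var}x_j^\circ(t)\asymp\varepsilon^4\eta^2\sigma^2\big(t-t_0+t_0/m\big),$$
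which is $\gtrsim\varepsilon^4r_N^2$ for at least half of the times. The term $\alpha\xi_1$ adds variance $\varepsilon^4\alpha^2\sigma_1^2$. The fourth moment of such a sum is at most three times its squared variance, so the Paley–Zygmund inequality gives the statement.

**P1.** Here $\varphi_j=0$ and $(A_j)_{11}-\Lambda'=-(1+O(c))\varepsilon\chi_j^\ell\delta_\ell$. The sign of $x_j^\circ$ is $-\chi_j^\ell$. By (27) and (28),
$$V(0)+O(\delta_Lr_L)\mathbf 1_{S_\lambda}\gtrsim_\varepsilon\delta_\ell R.\tag{29}$$

**P2.** Here $(A_j)_{11}=\Lambda'$ and $a_j=(0,\varepsilon\chi_j^*\zeta_*)+O(\varepsilon^2\zeta_*)$. Since $\kappa\le\varepsilon^3\alpha\zeta_*$, formula (26) gives
$$\varphi_j-\varphi_j^0=\varepsilon^2\alpha\rho\zeta_*\kappa\,\big[1-\omega'(x_j/\kappa)\,\omega'(z_j/\kappa)+O(\varepsilon)\big].$$
The quantity $1-\omega'\omega'$ is nonnegative and equals $1$ when $|x_j|>\kappa$. By (27) and Chebyshev's inequality, this event has probability at least $p/2$. Hence
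$$V(0)+O(\delta_Lr_L)\mathbf 1_{S_\lambda}\gtrsim_\varepsilon\alpha\rho\zeta_*\min\{R,\alpha\zeta_*\}.\tag{30}$$

**P3.** Here $H_j=\Lambda I$ and $\alpha\|a_j\|=O(\varepsilon\kappa)$. So the noise-free inner point at $0$ has $|x'|\le\kappa/4$, and (26) gives
$$\varphi_j-\varphi_j^0=K\kappa\,\big[1-\omega'(x_j'/\kappa)+O(\varepsilon)\big].$$
In $L^2$, $x_j'=x_j^\circ-\alpha\xi_1+O((c+\varepsilon^4)R)$. Thus $|x_j'|>\kappa$ with probability at least $p/2$, and
$$V(0)\gtrsim_\varepsilon R\,k(R).\tag{31}$$

### Step 5: Proof of part 1

Let $\mathcal V$ be the largest value of $|V(0)|$ among these instances. Whenever $S_\lambda$ is used, (22) allows the pair $(S_L,\mathrm{P1})$, which gives $\mathcal V\gtrsim_\varepsilon\delta_Lr_L$. So (29) and (30) hold with $\mathcal V$ alone on the left. We now cover each term of $\mathcal E$.

- Inequality (31) with $S_N$ gives $\mathcal V\gtrsim_\varepsilon b$.
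- Take the source of largest radius $R$. If $R\le\varepsilon^{-2}\alpha\zeta_*$, use (30). Otherwise the source is not $S_\lambda$, and we use (31). Either way $\mathcal V\gtrsim_\varepsilon k(r)(r+\alpha\zeta)$.
- Up to constants, $\delta_Lr_L+\delta_Gr_G$ is a sum of three terms $\delta_\ell R$. If $R>\delta_\ell/\rho$, then $\delta_\ell R\le rk(r)$, which is already covered. If $S_\lambda$ is not allowed, its term is at most $\delta_Lr_L$. In all other cases (29) applies.

Thus $\mathcal V\gtrsim_\varepsilon\mathcal E$. If $\mathcal E^2\ge\Phi/2$, then (24) proves part 1 for small $c$.

Otherwise, use $S_N$ with no probe and $v=0$. Each worker then follows
$$x\leftarrow(1-\eta\Lambda')x-\eta(1-\alpha\Lambda)\xi,\qquad\Lambda'=\Lambda(1-\alpha\Lambda)^2 .$$
Since $|\xi|\le2\varepsilon^2B$, iterates and inner points remain $O(\varepsilon^2B/L)$, so this recursion is valid for all time. The average $\bar x$ follows the same recursion with the averaged noise. Therefore
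$$\lim_{T\to\infty}\Xi_T=\frac{\Lambda'^2\eta^2(1-\alpha\Lambda)^2\operatorname{Var}\xi}{N\big(1-(1-\eta\Lambda')^2\big)}\gtrsim_\varepsilon\frac{\eta\mu\sigma^2}N\ge\frac\Phi2 .$$

### Step 6: Proof of part 2

Let $g^2=\Delta_0/(2\eta T)$ and $X=(\eta T+\alpha)g$. Give every worker the same one-dimensional loss. Its derivative equals $-g$ on $(-\infty,X]$, rises to $0$ on $[X,X+1]$ along a fixed smooth profile, and vanishes afterwards.

Its first three derivatives are $O(g)$, and $\Delta\le g(X+1)=\Delta_0/2+\alpha g^2+g$. For large $T$, Assumption 1 holds and $\Delta\le\Delta_0$. Starting from $0$, the first $T$ iterates and their inner points lie in $[0,X]$. Hence $\Xi_T=g^2$. ∎
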